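# Iterative Bayesian inversion with Gaussian mixtures: sharp bandwidth thresholds for weight shrinkage and for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative adaptive Gaussian mixture smoother shrinks its importance weights towards uniform and relies on iteration to remove the resulting bias. We determine when this works, without assuming bounded weights. We take Gaussian prior, noise and kernels, a continuous forward map of at most linear growth, and a fixed dimension $d$. At each fixed iteration, the sample size $N$ tends to infinity with bandwidth $h=o(1/\log N)$. If $Nh^{2d}(\log N)^4\to\infty$, the adaptive shrinkage rule removes the limiting bias at a doubly exponential rate in the number of iterations. If this quantity tends to zero and the forward map is bounded, the method never improves on its first iteration. The same holds for every rule that keeps the effective sample size proportional to $N$ and whose first shrinkage factor converges to a constant below one. For prescribed factors below one with divergent sum, the threshold is instead $Nh^d(\log N)^{d/2}\to\infty$. Below it, the iterations approach an explicit wrong posterior in which the prior is counted twice.

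**Keywords** Bayesian estimation · Gaussian mixtures · Iterative importance sampling · Effective sample size · Lower bounds

**Mathematics Subject Classification** 65C05 · 62F15 · 62G07

## 1 Introduction

Importance sampling solves a Bayesian inverse problem exactly in the large sample limit, but its weights tend to concentrate on a few particles [2]. The adaptive Gaussian mixture filter [15] counters this with a damped Kalman update and a linear shrinkage of the weights towards $1/N$. The fraction $\alpha$ of the original weights that is retained is set equal to their relative effective sample size. The shrunk weights then have an effective sample size of at least $0.8N$. Large sample theory for the sequential filter is given in [14].

Stordal [13] iterated this construction to obtain the iterative adaptive Gaussian mixture smoother (IAGS). For prescribed factors $\alpha_k$ and bandwidth $h=N^{-1/4}$, he bounded the error after $j$ iterations by a term of order $N^{-1/2}$ plus the initial error times $\prod_{k\le j}(1-\alpha_k)$. He conjectured a similar result for the adaptive factors, which would make the method both robust and asymptotically exact.

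The proof in [13] assumes bounded importance weights. For a Gaussian prior and the narrow Gaussian kernels of the algorithm, the weights are unbounded. We ask how much of the conclusion survives, and whether the conjecture holds.

Importance sampling from kernel estimates has a long history [8, 16]. The convergence theorems for iterated schemes in [3, 6] mix the kernel estimate with a heavy-tailed density and require at least $Nh^d\to\infty$. The closest recent work is that of Aeckerle-Willems, Klebanov and Weissmann [1]. Without a defensive component, they bound the error of one sampling step through the $L^1$ error of the kernel estimate, which vanishes only if $Nh^d\to\infty$ [7]. They also give a lower bound, with a fixed number of kernels and a target that changes with the number of draws. These results give no necessary bandwidth condition for a fixed posterior, and they do not describe the limit when convergence fails.

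We find two sharp thresholds for Gaussian priors. For bounded forward maps, the effective sample size is governed by $Nh^{2d}(\log N)^4$. Up to logarithms, the adaptive rule therefore needs the square of the sample size that density estimation needs. With $h=N^{-1/4}$, it removes the bias if and only if $d\le2$, so the conjecture fails for $d\ge3$. For prescribed factors below one, consistency is governed by $Nh^d(\log N)^{d/2}$, and it can hold even when $Nh^d\to0$. With $h=N^{-1/4}$, it holds if and only if $d\le4$. In both cases we identify the limit below the threshold.

Three ideas are borrowed. We truncate the weights where the proposal is small, as Chatterjee and Diaconis do [5]. The covering computation is the usual one for Boolean models [10]. That the tails of a kernel estimate can dominate a divergence was shown by Hall for the Kullback–Leibler loss [9].

Section 2 defines the algorithm and Section 3 states the results. Section 4 applies them to standard bandwidths, and Section 5 concludes. The proofs are in the Appendix.

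## 2 Bayesian estimation

Let $\phi(\cdot|m,P)$ be the Gaussian density with mean $m$ and covariance $P$. The unknown $X\in\mathbb R^d$ has prior density $\mu$. We observe $y=\mathcal G(X)+\eta$, where $\eta\sim\phi(\cdot|0,R)$ and $R$ is positive definite. The likelihood and posterior are
$$g(x)=\phi(y|\mathcal G(x),R),\qquad \pi=\mu g/Z,\qquad Z=\int\mu g .$$
We identify densities with measures and write $\nu(f)=\int f\,d\nu$.

### 2.1 Iterative adaptive Gaussian mixture smoother

We study Algorithm 2 of [13]. Set $q_1=\mu$. Iteration $j$ has four steps.

1. Draw $X_j^1,\dots,X_j^N$ independently from $q_j$. Let $C_j^{xg}$ be the sample cross-covariance of $X_j^i$ and $\mathcal G(X_j^i)$, and let $C_j^{gg}$ be the sample covariance of $\mathcal G(X_j^i)$.
2. Update the particles by
$$\widehat X_j^i=X_j^i+h^2C_j^{xg}(h^2C_j^{gg}+R)^{-1}\big(y-\mathcal G(X_j^i)+\eta_j^i\big),$$
and let $\widehat\Sigma_j$ be the sample covariance of the $\widehat X_j^i$.
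3. With $\widehat g_j(x)=\phi(y|\mathcal G(x),R+h^2C_j^{gg})$, compute normalized weights and shrink them:
$$\widehat W_j^i\propto\frac{\mu\widehat g_j}{q_j}(X_j^i),\qquad w_j^i=\alpha_j^N\widehat W_j^i+\frac{1-\alpha_j^N}{N}.$$
4. Output $\widehat\Psi_j^N=\sum_iw_j^i\delta_{\widehat X_j^i}$, and set $q_{j+1}=\sum_iw_j^i\,\phi(\cdot|\widehat X_j^i,h^2\widehat\Sigma_j)$.

The perturbations $\eta_j^i\sim\phi(\cdot|0,R)$ are drawn in advance, and may be reused across iterations. A *shrinkage rule* chooses $\alpha_j^N\in[0,1]$ as any function of the particles and weights computed so far. The output without shrinkage is denoted by $\Pi_j^N=\sum_i\widehat W_j^i\delta_{\widehat X_j^i}$.

The relative effective sample sizes before and after shrinkage are
$$\mathrm{ess}_j=\Big(N\sum_i(\widehat W_j^i)^2\Big)^{-1},\qquad \mathrm{ess}_j^\alpha=\Big(N\sum_i(w_j^i)^2\Big)^{-1}.$$
Expanding the square gives
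$$1/\mathrm{ess}_j^\alpha=1+(\alpha_j^N)^2\,(1/\mathrm{ess}_j-1).\tag{2.1}$$
The *adaptive rule* of [13, 15] is $\alpha_j^N=\mathrm{ess}_j$. By (2.1), it guarantees $\mathrm{ess}_j^\alpha\ge4/5$.

## 3 Large sample asymptotics of IAGS

As in [13], the model and the iteration number are fixed while $N\to\infty$. Put
$$\ell=\sqrt{2\log N},\qquad r=h\ell,\qquad \Lambda_N=Nr^d,\qquad \Theta_N=Nh^{2d}(\log N)^4 .$$

We first describe the mechanism informally. Among $N$ draws from the mixture, the largest displacement from a kernel centre is of order $r$. The weighted sample therefore represents the posterior only on a union of ellipsoids of that size. These cover most of the posterior when $\Lambda_N\to\infty$. Otherwise, the chance that a point is covered depends on the local density of particles, and this density enters the limit as an extra factor.

Even when $\Lambda_N\to\infty$, particles are isolated in the shell where $\mu\approx1/\Lambda_N$. The draws that land farthest from these particles receive weights of order $1/(Nh^d\log^2N)$. One weight much larger than $N^{-1/2}$ makes $\mathrm{ess}_j$ small, and this happens when $\Theta_N\to0$. To show that no larger weights occur, we prove that the level bands of a Gaussian mixture are thin away from its centres.

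### 3.1 Assumptions and definitions

Assumptions B1–B3 hold throughout.

**B1** The prior is a nondegenerate Gaussian. The algorithm commutes with invertible affine changes of $x$, so we take $\mu=\phi(\cdot|0,I)$.

**B2** The map $\mathcal G$ is continuous, $|\mathcal G(x)|\le C(1+|x|)$, and $g$ is not constant.

**B3** The bandwidth $h=h(N)>0$ satisfies $h\log N\to0$.

The next two assumptions are used only where stated.

**B4** The map $\mathcal G$ is bounded.

**B5** The map $\mathcal G$ is bounded within distance one of some line through the origin.

B4 describes measurements confined to a physical range, such as saturations. The weaker B5 also covers every linear problem with more unknowns than data.

Under B1–B2 we have $\mu g\ge ce^{-C|x|^2}$, whereas $q_2$ decays at least as fast as $e^{-c|x|^2/h^2}$. Thus $\mu g/q_2$ is unbounded for small $h$, and Assumption A4 of [13] fails. Our negative results limit the extensions of the theorem proved there; they do not contradict it.

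A *test function* is a continuous function of polynomial growth. We write $\nu^N\Rightarrow\nu$ if $\nu^N(f)\to\nu(f)$ in probability for every test function $f$. For bounded $f$ this gives $\mathbf E|\nu^N(f)-\nu(f)|\to0$, the criterion of [13]. All limits of random variables are in probability, and "w.h.p." means with probability tending to one.

We call the algorithm *regular up to $j$* if, for each $k\le j$,

- $\alpha_k^N$ converges to a constant $\alpha_k\in[0,1)$, and
- $\widehat\Psi_k^N\Rightarrow\nu_k$ for a deterministic density $\nu_k\le C\mu$.

Regularity is an induction hypothesis, which is verified in the proof of each theorem. We set $\nu_0=\mu$ and $\beta_k=1-\alpha_k$, and let $\Sigma_k$ be the covariance of $\nu_{k-1}$. Finally, $\chi=\int\pi^2/\mu$, which lies in $(1,\infty)$.

### 3.2 Main results

In the three lemmas, the algorithm is assumed regular up to some $j\ge1$.

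**Lemma 1** *If $\Lambda_N\to\infty$, then $\Pi_{j+1}^N\Rightarrow\pi$.*

**Lemma 2** *If $\liminf\Theta_N>0$, then*
$$\frac1{\mathrm{ess}_{j+1}}=\int\frac{\pi^2}{\nu_j}+o_P(1)+O_P\Big(\frac1{\Theta_N}\Big).$$

The integral is the value that exact sampling from $\nu_j$ would give. The last term comes from the isolated particles, and the next lemma shows that it is really present.

**Lemma 3** *(a) Assume B4, $\sup_N\Theta_N<\infty$ and $\Lambda_N\ge N^{1/4}$. There are $c,C>0$ such that, for every $z>0$,*
$$\liminf_{N\to\infty}\mathbf P\big(\mathrm{ess}_{j+1}\le Cz^2\Theta_N\big)\ge1-e^{-cz}.$$
*(b) Assume B5 and $\Theta_N\le N^{-\gamma}$ for some $\gamma\in(0,1)$. Then $\mathrm{ess}_{j+1}\le N^{-\gamma/2}$ w.h.p.*

This gives a lower bound for general shrinkage rules. It holds under the condition
$$\text{B4 and }\Theta_N\to0,\qquad\text{or}\qquad\text{B5 and }\Theta_N\le N^{-\gamma}\text{ for some }\gamma>0\text{ and all large }N.\tag{3.1}$$

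**Theorem 1** *Assume (3.1). Consider any shrinkage rule for which $\alpha_1^N$ converges to a constant $\alpha_1<1$ and $1/\mathrm{ess}_j^\alpha=O_P(1)$ for each $j\ge2$. Then $\alpha_j^N\to0$ for each $j\ge2$, and*
$$\widehat\Psi_j^N\Rightarrow\alpha_1\pi+(1-\alpha_1)\mu\qquad\text{for every }j\ge1 .$$

If such a rule keeps 80% of the sample effective at the first iteration, (2.1) forces $\alpha_1\le1/(2\sqrt{\chi-1})$. When $\chi$ is large, every iterate then stays close to the prior.

**Theorem 2** *Consider the adaptive rule.*

*(a) If $\Theta_N\to\infty$, then for every $j\ge1$,*
$$\alpha_j^N\to\alpha_j=\Big(\int\pi^2/\nu_{j-1}\Big)^{-1},\qquad \widehat\Psi_j^N\Rightarrow\nu_j=\pi+b_j(\mu-\pi),$$
*where $b_j=\prod_{k\le j}(1-\alpha_k)\le(1-1/\chi)^{2^{j-1}}$.*

*(b) If (3.1) holds, then $\widehat\Psi_j^N\Rightarrow\chi^{-1}\pi+(1-\chi^{-1})\mu$ for every $j\ge1$.*

*(c) If B4 holds and $\Theta_N$ has a finite positive limit, then $\alpha_2^N$ does not converge in probability to any constant.*

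Above the threshold, the bias thus decays faster than the geometric rate that constant factors give. Below it, the bias does not decay at all.

Prescribed factors give up control of the effective sample size and lead to the second threshold. To describe their limit, let $\nu_1=\alpha_1\pi+\beta_1\mu$ and $\psi_k(t)=1-e^{-\beta_kt}$. Define
$$p_2=1,\qquad p_j=\psi_2\circ\dots\circ\psi_{j-1}(1)\quad(j\ge3),$$
$$s_1=1,\qquad s_j(x)=1-\exp\{-p_j\nu_1(x)/\mu(x)\}\quad(j\ge2).$$
The function $s_j(x)$ is the limiting probability that an initial particle at $x$ has descendants at iteration $j$. Let $v_j$ be the volume of the ellipsoid $E_j=\{u:u^T\Sigma_j^{-1}u\le1\}$.

**Theorem 3** *Let $\alpha_j^N=\alpha_j\in[0,1)$ be constants, and suppose that $\Lambda_N\to\lambda\in[0,\infty]$. Then $\Pi_j^N\Rightarrow\pi_j$ and $\widehat\Psi_j^N\Rightarrow\nu_j=\alpha_j\pi_j+\beta_j\nu_{j-1}$, where $\pi_1=\pi$ and*
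$$\pi_{j+1}\propto\begin{cases}\pi,&\lambda=\infty,\\ \pi\,\big(1-e^{-\lambda v_js_j\mu}\big),&0<\lambda<\infty,\\ \pi\,s_j\,\mu,&\lambda=0.\end{cases}$$
*Suppose also that $\sum_j\alpha_j=\infty$. As $j\to\infty$, the density $\nu_j$ converges in total variation to $\pi$ if $\lambda=\infty$. For every finite $\lambda$ it converges instead to*
$$\pi^\dagger\propto\pi\nu_1\propto\mu^2g\,(\alpha_1g/Z+1-\alpha_1),\qquad \pi^\dagger\ne\pi .$$

The wrong limit contains the prior twice. It depends on the first shrinkage factor, but on none of the later ones.

## 4 Implementation and comparison of shrinkage rules

Table 1 applies Theorems 2 and 3 to the bandwidth of [13] and to the classical bandwidth of density estimation [12].

**Table 1** Limit of IAGS as $N\to\infty$ and then $j\to\infty$, under B1–B3 and B5

| Bandwidth | Dimension | Constant $\alpha\in(0,1)$ | Adaptive rule |
|---|---|---|---|
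| $N^{-1/4}$ | $d\le2$ | $\pi$ | $\pi$ |
| $N^{-1/4}$ | $d=3,4$ | $\pi$ | $\chi^{-1}\pi+(1-\chi^{-1})\mu$ |
| $N^{-1/4}$ | $d\ge5$ | $\pi^\dagger$ | $\chi^{-1}\pi+(1-\chi^{-1})\mu$ |
| $N^{-1/(d+4)}$ | $d\le4$ | $\pi$ | $\pi$ |
| $N^{-1/(d+4)}$ | $d\ge5$ | $\pi$ | $\chi^{-1}\pi+(1-\chi^{-1})\mu$ |

The boundary cases $d=2$ and $d=4$ are decided by the logarithmic factors. In the last row, the adaptive rule fails although the proposals converge in total variation.

*Remark 1* The obstruction in Theorem 1 comes from shrinking linearly. Suppose that the weights are first truncated, in the spirit of [11]: replace $\widehat W_j^i$ by $\min(\widehat W_j^i,M/N)$ and renormalize, where $M\ge\sup\pi/\mu$ is a constant. Then the conclusion of Theorem 2(a) holds whenever $Nh^d\to\infty$. The argument follows the proof of Theorem 2.

### 4.1 Comparison on a simple linear model

Let $\mathcal G(x)=x_1$, $y=0$, $R=0.01$ and $h=N^{-1/4}$. The posterior variance of $x_1$ is $v=1/101$, so $1/\chi=\sqrt{v(2-v)}\approx0.14$. For $d\ge3$, every iteration of the adaptive rule converges to a mixture of 14% posterior and 86% prior.

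For $d\ge5$ and constant $\alpha\in(0,1)$, the limit is $\pi^\dagger$. It gives each unobserved coordinate variance $1/2$ instead of $1$. A central 95% interval for such a coordinate then has true posterior probability of about 83%.

## 5 Summary and Conclusions

For Gaussian priors and kernels, we determined the bandwidths for which iteration removes the bias of IAGS. Prescribed factors below one need $Nh^d(\log N)^{d/2}\to\infty$. For bounded forward maps, the adaptive rule succeeds when $Nh^{2d}(\log N)^4\to\infty$ and stalls when this quantity tends to zero. Changing the shrinkage rule does not prevent the stall, as long as the first step shrinks and the effective sample size stays proportional to $N$.

We have identified limits, not rates in $N$. The results do not cover a dimension or a number of iterations that grows with $N$. They also make no claim about the small ensembles used in reservoir applications, where the Kalman update is not negligible.

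## Appendix Proofs of the Lemmas and Theorems

### Preliminaries

Constants $c,C>0$ do not depend on $N$ and may change from line to line. We write $|A|$ for volume or cardinality, and $B(x,t)$ for a ball. Since $r\ell\to0$ by B3,
$$\mu\text{ varies by a bounded factor on }B(x,Cr),\text{ uniformly for }|x|\le3\ell.\tag{A.1}$$

We use the Efron–Stein inequality [4, Theorem 3.1]. If $\zeta$ is a square-integrable function of independent variables and $\zeta^{(k)}$ is obtained by redrawing the $k$th, then $\operatorname{Var}\zeta\le\frac12\sum_k\mathbf E(\zeta-\zeta^{(k)})^2$. Together with a computation of the mean, it gives the *occupancy law*. If $(t+o(1))N$ balls are each kept with probability $b$ and thrown uniformly into $N$ boxes, the occupied fraction tends to $1-e^{-bt}$.

**Genealogy.** For $k\ge2$, take independent variables $U_k^i$ uniform on $[0,1]$, $A_k^i$ uniform on $\{1,\dots,N\}$, and $\xi_k^i$ standard Gaussian. If $U_k^i\le1-\alpha_{k-1}^N$, particle $i$ has parent $a=A_k^i$; this is a *uniform birth*. Otherwise its parent $a$ is drawn from $\widehat W_{k-1}$; this is a *weighted birth*. Setting
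$$X_k^i=\widehat X_{k-1}^a+h\widehat\Sigma_{k-1}^{1/2}\xi_k^i$$
realizes the algorithm. Each particle descends from an *ancestor* in generation 1, and the descendants of an ancestor form its *family*. Let $\mathcal F_k$ be generated by the perturbations and all variables of generations up to $k$.

Suppose that the algorithm is regular up to $j\ge0$. Then the following hold for $k\le j+1$.

**(P1)** The unweighted empirical measures of $X_k^i$ and of $\widehat X_k^i$ converge to $\nu_{k-1}$ in the sense of $\Rightarrow$. Moreover $\widehat\Sigma_k\to\Sigma_k$ and $\sup|\widehat g_k-g|\to0$.

**(P2)** For each $\epsilon>0$, w.h.p. all $|X_1^i|$ and $|\xi_k^i|$ are at most $(1+\epsilon)\ell$. W.h.p. $\max_i|\widehat X_k^i-X_k^i|\le Ch^2\ell=o(h)$, and all particles lie in $B(0,2\ell)$ and within $Cr$ of their ancestors.

The first assertion of (P2) is a union bound, which also gives $\max_i|\eta_k^i|\le C\ell$. For the rest we use induction on $k$.

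For each test function $f$ there is a $p$ such that $\sup_x|f(x+u)-f(x)|/(1+|x|^p)\to0$ as $u\to0$. Hence uniformly vanishing displacements, and Gaussian convolutions of vanishing covariance, preserve $\Rightarrow$. In particular $q_k\Rightarrow\nu_{k-1}$, and the conditional Chebyshev inequality gives the same limit for the sample $X_k^i$.

By B2, $C_k^{xg}$ and $C_k^{gg}$ then converge. Thus $\widehat g_k\to g$ uniformly, and the update is at most $Ch^2\ell$. The remaining assertions follow. As $\Sigma_k$ is positive definite, the eigenvalues of $\widehat\Sigma_k$ lie in $[c,C]$ w.h.p.

**Weighted sums.** Put $T_k(F)=N^{-1}\sum_i(F/q_k)(X_k^i)$, and abbreviate $T=T_{j+1}$ and $q=q_{j+1}$. We call the points $\widehat X_j^i$ the *centres*. For $\mathcal F_j$-measurable $F$,
$$\mathbf E[T(F)|\mathcal F_j]=\int F,\qquad \operatorname{Var}[T(F)|\mathcal F_j]\le\int\frac{F^2}{Nq}.\tag{A.2}$$

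**(P3)** Suppose that $T(f\mu)/a_N\to\int f\mu m$ for all test functions $f$, where $a_N>0$ and the function $m$ is bounded and positive. Then $\Pi_{j+1}^N\Rightarrow\pi m/\pi(m)$. If also $\alpha_{j+1}^N\to\alpha_{j+1}$, then $\widehat\Psi_{j+1}^N\Rightarrow\alpha_{j+1}\pi m/\pi(m)+\beta_{j+1}\nu_j$.

Indeed, $fg$ is a test function, and $|T(f\mu(\widehat g_{j+1}-g))|\le\sup|\widehat g_{j+1}-g|\,T(|f|\mu)$. The claims now follow from (P1) and (P2).

At the first iteration, the law of large numbers gives $\Pi_1^N\Rightarrow\pi$ and $\mathrm{ess}_1\to1/\chi$. If $\alpha_1^N\to\alpha_1<1$, the algorithm is therefore regular up to 1, with $\nu_1=\alpha_1\pi+\beta_1\mu$ and
$$\max_k\big|Nw_1^k-(\nu_1/\mu)(X_1^k)\big|\to0.\tag{A.3}$$

**(P4)** For $j\ge1$ there is an $\mathcal F_j$-measurable set $S\subset\{1,\dots,N\}$, independent of generation 1, with the following properties w.h.p. Its size is at least $cN$, each $X_1^k$ with $k\in S$ lies within $Ch$ of a centre, and
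$$q(x)\ge\frac c{Nh^d}\sum_{k\in S}\exp\big(-C|x-X_1^k|^2/h^2\big)\qquad\text{for all }x.\tag{A.4}$$

To construct it, fix $0<b<\min_{k\le j}\beta_k$. Start from $S_j=\{1,\dots,N\}$ and define backwards
$$S_{k-1}=\{A_k^i:\ i\in S_k,\ U_k^i\le b,\ |\xi_k^i|\le1\},\qquad S=S_1 .$$
This set depends only on the variables $U,A,\xi$, and the occupancy law gives $|S|\ge cN$ w.h.p. Also w.h.p. $1-\alpha_k^N\ge b$ for all $k\le j$. Then each index in $S$ has a descendant in generation $j$ with weight at least $b/N$, and by (P2) it lies within $Ch$ of the ancestor. Distinct ancestors have distinct descendants, which proves (A.4).

### Proof of Lemma 1

We have $Nh^d(\log(1/h))^{d/2}\to\infty$. This is immediate where $h\ge N^{-1/(2d)}$, and elsewhere it follows from $\log(1/h)\ge c\ell^2$. So we can choose $L=L_N$ with $L^2=o(\log(1/h))$ and $N(hL)^d\to\infty$.

Let $A=\bigcup_{k\in S}B(X_1^k,hL)$. By (A.4), w.h.p. $\inf_ANq\ge ch^{-d}e^{-CL^2}\to\infty$. Hence (A.2) gives $T(f\mu1_A)-\int_Af\mu\to0$.

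For each $x$,
$$\mathbf P(x\notin A)\le\exp\{-cN\mu(B(x,hL))\}+o(1)\to0 .$$
By dominated convergence, $\mathbf E\,T(|f|\mu1_{A^c})=\mathbf E\int_{A^c}|f|\mu\to0$. Therefore
$$T(f\mu)\to\mu(f),\qquad T(\mu\widehat g_{j+1})\to Z,\tag{A.5}$$
and (P3) applies with $m=1$. □

### Proof of Lemma 2

We first prove the deterministic estimate on level bands.

**Lemma 4** *Let $p(x)=\sum_ia_ie^{-|x-x_i|^2/2}$ be a finite sum with $a_i>0$. Let $Q$ be a measurable set of diameter at most $L$, at distance at least $L$ from every $x_i$. Then, for every $a>0$,*
$$\int_Q\min(p/a,\,a/p)\le C_dL^{d-2},$$
*where $C_d$ depends only on $d$.*

*Proof* Fix $\tau>0$ and let $Q_\tau=\{x\in Q:\tau\le p(x)<2\tau\}$. For each $x\in Q$ and each $i$, one of the $2d$ signed coordinate vectors $v$ satisfies $\langle x_i-x,v\rangle\ge L/\sqrt d$. Let $Q_{\tau,v}$ consist of the $x\in Q_\tau$ at which the terms satisfying this inequality sum to at least $p(x)/(2d)$. These $2d$ sets cover $Q_\tau$.

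Take $x\in Q_{\tau,v}$ and $0\le s\le L/\sqrt d$. Moving to $x+sv$ multiplies each of those terms by
$$\exp\{s\langle x_i-x,v\rangle-s^2/2\}\ge\exp\{sL/(2\sqrt d)\}.$$
If $s\ge s_0:=2\sqrt d\log(4d)/L$, then $p(x+sv)\ge2p(x)$, so $x+sv\notin Q_\tau$.

Consequently, a segment of length $L/\sqrt d$ parallel to $v$ meets $Q_{\tau,v}$ in a set of diameter at most $s_0$. Since $Q$ lies in a cube of side $L$, Fubini's theorem gives $|Q_{\tau,v}|\le\lceil\sqrt d\,\rceil s_0L^{d-1}$. Thus $|Q_\tau|\le C_dL^{d-2}$. For $\tau=2^na$, the integrand is at most $2^{1-|n|}$ on $Q_\tau$. Summing over $n\in\mathbb Z$ finishes the proof. □

The hypothesis of Lemma 2 gives $N^{1/2-o(1)}\le Nh^d\le N$. By Lemma 1 and (P3), $\nu_k=\alpha_k\pi+\beta_k\nu_{k-1}$ for $k\le j$, so $c\mu\le\nu_k\le C\mu$. By (A.5),
$$\frac1{\mathrm{ess}_{j+1}}=\frac{1+o_P(1)}{Z^2}\cdot\frac1N\sum_i\Big(\frac{\mu\widehat g_{j+1}}q\Big)^2(X_{j+1}^i).\tag{A.6}$$

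*Step 1: the proposals converge.* We show by induction that $\|q_{k+1}-\nu_k\|_1\to0$ for $k\le j$, using only $Nh^d\to\infty$. The case $k=0$ is trivial.

Given $\mathcal F_{k-1}$, the average of $|\pi/q_k-\pi/\nu_{k-1}|$ over the $X_k^i$ has mean $\int(\pi/\nu_{k-1})|q_k-\nu_{k-1}|$, which tends to zero. With (A.5) and (P1), this gives
$$\frac1N\sum_i\big|N\widehat W_k^i-(\pi/\nu_{k-1})(X_k^i)\big|\to0.\tag{A.7}$$
Let $u=\nu_k/\nu_{k-1}$, which is bounded, and let $\kappa=\phi(\cdot|0,h^2\Sigma_k)$. By (A.7), (P1) and (P2), $q_{k+1}$ is within $o_P(1)$ in $L^1$ of
$$N^{-1}\sum_iu(X_k^i)\,\kappa(\cdot-X_k^i).$$
The conditional mean of this function is $(uq_k)*\kappa$, which tends to $\nu_k$ in $L^1$. Its integrated conditional variance is at most $C/(Nh^d)$. So $q_{k+1}\to\nu_k$ in $L^1$ on every ball. As both are probability densities, the convergence holds in $L^1(\mathbb R^d)$.

We now split the sum in (A.6) according to the location of $X_{j+1}^i$.

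*Step 2: the bulk.* Let $m_N=N^{1/10}/(Nh^d)$ and $G=\{\mu\ge m_N\}\subset B(0,\ell)$. At most $N$ cubes of a grid of side $h$ meet $G$. Condition on $S$ with $|S|\ge cN$. The number of points $X_1^k$, $k\in S$, in the cube containing $x\in G$ is binomial, with mean at least $cNh^d\mu(x)\ge cN^{1/10}$.

By Chernoff's bound and a union bound, w.h.p. every such count exceeds half its mean. Then (A.4) gives $q\ge c\mu$ on $G$. So the summands in (A.6) are bounded on $G$, and there $|\pi^2/q-\pi^2/\nu_j|\le C|q-\nu_j|$. By Chebyshev's inequality, (P1) and Step 1, the contribution of $G$ to (A.6) tends to $\int\pi^2/\nu_j$.

Outside $G$ we use only $\widehat g_{j+1}\le C$.

*Step 3: tail points near a centre.* W.h.p. all $w_j^i\ge c/N$. So there is a constant $\delta>0$ such that w.h.p. $Nh^dq\ge N^{-1/10}$ within distance $\delta r$ of any centre. Such points outside $G$ contribute to $N^{-1}\sum_i(\mu/q)^2(X_{j+1}^i)$ a conditional mean of at most
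$$Nh^dN^{1/10}\int_{G^c}\mu^2\le CNh^dN^{1/10}m_N^2\ell^d=\frac{N^{3/10+o(1)}}{Nh^d}\to0 .$$

*Step 4: points far from all centres.* Let $H$ be the set of points of $B(0,2\ell)$ farther than $\delta r$ from every centre. By (P2), it remains to show that
$$Y:=N^{-1}\sum_i\big((\mu/q)^21_H\big)(X_{j+1}^i)=O_P(1/\Theta_N).$$
For $M>0$, subadditivity of $t\mapsto\min(1,t)$ gives
$$\mathbf P(Y>M|\mathcal F_j)\le\mathbf E[\min(1,Y/M)|\mathcal F_j]\le\int_H\min\Big(Nq,\frac{\mu^2}{Mq}\Big).\tag{A.8}$$

Tile space by cubes of diameter $\delta'r$, where $\delta'\le\delta/2$ is a small constant. After the substitution $x\mapsto h^{-1}\widehat\Sigma_j^{-1/2}x$, w.h.p. every cube $Q$ that meets $H$ satisfies the conditions of Lemma 4 with $L=c\ell$. Apply that lemma to $q$ with $a=(\sup_Q\mu)/\sqrt{NM}$. Using (A.1), we get
$$\int_Q\min\Big(Nq,\frac{\mu^2}{Mq}\Big)\le C\sqrt{N/M}\,\big(\sup_Q\mu\big)h^d\ell^{d-2}\le C\sqrt{N/M}\,\ell^{-2}\mu(Q).$$

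By (P4), these cubes lie w.h.p. in the set $H'$ of points of $B(0,3\ell)$ at distance at least $\delta r/4$ from all $X_1^k$, $k\in S$. On the event $|S|\ge cN$,
$$\mathbf E[\mu(H')|S]\le\int\mu\,e^{-c\Lambda_N\mu}=\frac C{\Lambda_N}\int_0^{c'\Lambda_N}\Big(\log\frac{c'\Lambda_N}t\Big)^{d/2-1}e^{-t}\,dt\le\frac{C\ell^{d-2}}{\Lambda_N}.$$
Here we substituted $t=c\Lambda_N\mu(x)$ in polar coordinates and used $\log\Lambda_N\asymp\ell^2$.

Summing over the cubes bounds (A.8) by
$$O_P(1)\sqrt{N/M}\,\ell^{d-4}/\Lambda_N=O_P(1)\,(M\Theta_N)^{-1/2},$$
with an $O_P(1)$ factor that does not depend on $M$. Hence $Y=O_P(1/\Theta_N)$. □

### Proof of Lemma 3

In both cases $\Lambda_N\le N^{1/2+o(1)}$. Let $\kappa=\phi(\cdot|0,h^2\widehat\Sigma_j)$. Choose $\rho=C_0r$ with $C_0$ so large that, w.h.p., all particles up to generation $j+1$ lie within $\rho$ of their ancestors and
$$\kappa(u)+h|\nabla\kappa(u)|\le h^{-d}N^{-4}\qquad\text{for }|u|\ge\rho .$$
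For $|u|\le\rho$ we have $|\nabla\kappa(u)|\le C(\ell/h)\kappa(u)$. Summing over the mixture gives
$$|\nabla\log q|\le C\ell/h\qquad\text{wherever }q\ge h^{-d}N^{-3}.\tag{A.9}$$

*Step 1: many families are isolated.* Let $t=\log(2+\Lambda_N)$ and $D_0=\{t\le|x|^2/2\le t+1\}$. On this shell $\mu\asymp1/(1+\Lambda_N)$, and $|D_0|\asymp t^{d/2-1}$.

In case (a), put $D=D_0$. In case (b), let $D$ be the part of $D_0$ within distance $1/2$ of the line in B5, so that $|D|\ge ct^{-1/2}$. In both cases $|D|=N^{o(1)}$, and
$$n_0:=\frac{N|D|}{1+\Lambda_N}\qquad\text{satisfies}\qquad N^{1/2-o(1)}\le n_0\le N^{1+o(1)} .$$

Call $k$ *isolated* if $k\in S$, $X_1^k\in D$, and no other ancestor lies within $4\rho$ of $X_1^k$. Let $n$ be the number of isolated indices, and condition on $S$ with $|S|\ge cN$. By (A.1), $N\mu(B(x,4\rho))\le C$ for $x\in D$. Hence $\mathbf E[n|S]\ge cN\mu(D)\ge cn_0$.

Isolated ancestors are $4\rho$-separated, so redrawing one ancestor changes $n$ by at most a constant. It changes nothing unless the old or new position is within $4\rho$ of $D_0$. The Efron–Stein inequality gives
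$$\operatorname{Var}[n|S]\le CN\mu(D_0)\le N^{o(1)}n_0=o(n_0^2).$$
So $n\ge cn_0$ w.h.p.

*Step 2: a draw lands where $q$ is small.* Fix $z>0$ and put
$$\tau=\frac z{Nn_0h^d\ell^{d-2}},\qquad\text{so that}\qquad N^{-1-o(1)}\le Nh^d\tau\le N^{-1/2+o(1)} .$$
Let $k$ be isolated. By (A.4), for a small constant $c_1$ we have $Nh^dq\ge N^{-1/4}$ on $B(X_1^k,c_1r)$, so $q>\tau$ there. On the sphere of radius $2\rho$ about $X_1^k$, every centre is at distance at least $\rho$. There $q\le h^{-d}N^{-4}<\tau/2$.

Every ray from $X_1^k$ therefore crosses the band $\{\tau/2\le q\le\tau\}$ between the radii $c_1r$ and $2\rho$. By (A.9), the crossing has length at least $ch/\ell$. The band thus occupies a volume of at least $cr^{d-1}h/\ell=ch^d\ell^{d-2}$ in $B(X_1^k,2\rho)$.

These balls are disjoint for distinct isolated $k$. The union of their bands has $q$-probability at least $c\tau n_0h^d\ell^{d-2}=cz/N$. With probability at least $1-e^{-cz}-o(1)$, some $X_{j+1}^i$ falls in this union.

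The map $\mathcal G$ is bounded within $2\rho$ of $D$, uniformly in $N$, so $\widehat g_{j+1}\ge c$ there w.h.p. The weight of this draw satisfies
$$\widehat W_{j+1}^i\,T(\mu\widehat g_{j+1})\ge\frac c{(1+\Lambda_N)N\tau}=\frac{c\,|D|\,\Lambda_N}{z\,\ell^2(1+\Lambda_N)^2}.\tag{A.10}$$
None of the constants depends on $z$.

*Step 3: normalization.* We use $\mathrm{ess}_{j+1}\le N^{-1}(\widehat W_{j+1}^i)^{-2}$.

In case (a), $|D|\asymp\ell^{d-2}$ and (A.5) holds. Then (A.10) gives $\widehat W_{j+1}^i\ge c/(zNh^d\ell^4)$, so $\mathrm{ess}_{j+1}\le Cz^2\Theta_N$.

In case (b), w.h.p. all draws lie in $\bigcup_kB(X_1^k,\rho)$, whose volume is at most $C\Lambda_N$. By (A.2) and Markov's inequality, $T(\mu\widehat g_{j+1})=O_P(\min(1,\Lambda_N))$. Outside a further event of vanishing probability, (A.10) gives $\widehat W_{j+1}^i\ge N^{-o(1)}/(1+\Lambda_N)$. Hence
$$\mathrm{ess}_{j+1}\le N^{-1+o(1)}(1+\Lambda_N)^2\le N^{-\gamma+o(1)} .$$
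Since $z$ is arbitrary, (b) follows. □

### Proof of Theorem 1

If $\Lambda_N<N^{1/4}$, then $\Theta_N\le N^{-1/3}$ for large $N$. Also B4 implies B5. By passing to subsequences, we may therefore assume that one case of Lemma 3 applies for all $N$, with $\Theta_N\to0$.

Suppose that the algorithm is regular up to $j$ with $\nu_j=\nu_1$, as it is for $j=1$. Lemma 3 gives $\mathrm{ess}_{j+1}\to0$. By (2.1) and the hypothesis on the rule,
$$(\alpha_{j+1}^N)^2=O_P(1)\,\mathrm{ess}_{j+1}\to0 .$$

Let $f$ be a test function. In case (a), $\Pi_{j+1}^N(f)=O_P(1)$ by Lemma 1. In case (b), $\alpha_{j+1}^N=O_P(N^{-\gamma/4})$, while (P2) bounds $|\Pi_{j+1}^N(f)|$ by a power of $\ell$ w.h.p. In both cases $\alpha_{j+1}^N\Pi_{j+1}^N(f)\to0$. Now (P1) gives $\widehat\Psi_{j+1}^N\Rightarrow\nu_1$, which completes the induction. □

### Proof of Theorem 2

We have $\alpha_1^N\to1/\chi<1$. Part (b) follows from Theorem 1, because $\mathrm{ess}_j^\alpha\ge4/5$.

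For (a), suppose that the algorithm is regular up to $j$ with $\nu_j=(1-b_j)\pi+b_j\mu$ and $0<b_j<1$. Lemma 2 gives $\alpha_{j+1}^N\to\alpha_{j+1}=(\int\pi^2/\nu_j)^{-1}$. This is less than one, since $\nu_j\ne\pi$. Lemma 1 and (P3) then give regularity up to $j+1$, with $b_{j+1}=(1-\alpha_{j+1})b_j$. From $\nu_j\ge(1-b_j)\pi$ we get $\alpha_{j+1}\ge1-b_j$, and hence $b_{j+1}\le b_j^2$.

For (c), Lemma 2 gives $1/\alpha_2^N=O_P(1)$, which excludes the limit zero. Lemma 3(a) with small $z$ gives $\liminf\mathbf P(\alpha_2^N\le\epsilon)>0$ for every $\epsilon>0$, which excludes every positive limit. □

For Remark 1, note that the proof of (A.5) uses only regularity and the uniform part of the shrunk weights. Since $\pi/\nu_{k-1}\le M$, truncation and renormalization preserve (A.7). The truncated weights are $O(1/N)$ w.h.p., so (A.7) also holds with squared differences. With (P1), this gives the limits of $\mathrm{ess}_k$ and $\widehat\Psi_k^N$ stated in (a). Step 1 of the proof of Lemma 2 then carries the induction to the next iteration.

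### Proof of Theorem 3

For $\lambda=\infty$, the result follows by induction from Lemma 1 and (P3). Let $\lambda<\infty$, and put
$$m_j=\lambda^{-1}\big(1-e^{-\lambda v_js_j\mu}\big),$$
read as $v_js_j\mu$ when $\lambda=0$. We show by induction on $j\ge1$ that, for $F=f\mu$ with $f$ a test function,
$$T_{j+1}(F)/\Lambda_N\to\int Fm_j.\tag{A.11}$$
By (P3), this gives the stated $\pi_{j+1}$ and regularity up to $j+1$. So assume (A.11) for all smaller indices.

*Step 1: weighted births involve few families.* Let $2\le k<j$. By induction, $T_k(\mu\widehat g_k)\ge c\Lambda_N$ w.h.p. The kernel of the parent alone gives $q_k(X_k^i)\ge c(Nh^d)^{-1}e^{-|\xi_k^i|^2/2}$. Hence, w.h.p. for all $i$,
$$N\widehat W_k^i\le C\ell^{-d}e^{|\xi_k^i|^2/2}.$$
Given $\mathcal F_k$, the expected number of particles of generation $k$ that are parents in a weighted birth is at most $\sum_i\min(1,N\widehat W_k^i)$. By the last display and dominated convergence, this is $o_P(N)$.

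Call an ancestor *exceptional* if its family contains such a parent in generations $2,\dots,j-1$, or a particle with $|\xi_k^i|>\sqrt\ell$ in generations $2,\dots,j$. There are $o_P(N)$ exceptional ancestors. W.h.p. all centres belonging to any other family lie within $Ch\sqrt\ell=o(r)$ of its ancestor.

*Step 2: the surviving families.* For $j=1$, put $I=I'=\{1,\dots,N\}$. For $j\ge2$, let $M$ be the set of indices of generation 2 from which a line of uniform births reaches generation $j$. The factors $\beta_k$ are deterministic, so $M$ is independent of generations 1 and 2. Applying the occupancy law backwards from generation $j$ gives $|M|/N\to p_j$.

Let $I$ be the set of parents of $M$. A non-exceptional family is present in generation $j$ exactly when its ancestor belongs to $I$.

Given generation 1 and $M$, the set $I$ consists of the values of $|M|$ independent draws from $w_1$. Extend or shorten this sequence to an independent Poisson length with mean $Np_j$. This changes $o_P(N)$ elements. Given generation 1, the memberships are now independent, with probabilities $1-e^{-p_jNw_1^k}$.

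By (A.3), these probabilities are uniformly within $o_P(1)$ of $s_j(X_1^k)$. Coupling the Bernoulli variables gives a set $I'$ with $|I\triangle I'|=o_P(N)$ such that the pairs $(X_1^k,1_{k\in I'})$ are i.i.d. and $\mathbf P(k\in I'|X_1^k)=s_j(X_1^k)$. We add the extra randomness to $\mathcal F_j$.

*Step 3: the covered set.* Let $V=\bigcup_{k\in I'}(X_1^k+rE_j)$. Then
$$\mathbf P(x\in V)=1-\Big(1-\int_{x+rE_j}s_j\mu\Big)^N .$$
After division by $\Lambda_N$, this is uniformly bounded and tends to $m_j(x)$. Redrawing one pair changes $\int_VF$ by at most $Cr^d$, so its variance is at most $CNr^{2d}=C\Lambda_N^2/N$. Therefore
$$\Lambda_N^{-1}\int_VF\to\int Fm_j.\tag{A.12}$$

*Step 4: the weighted sum sees only the covered set.* Let $K$ be the set of non-exceptional indices in $I\cap I'$. Let $K'$ consist of the exceptional indices and those in $I\triangle I'$, so that $|K'|=o_P(N)$. For $\epsilon\in(0,1)$ and a large constant $C$, put
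$$V^-=\bigcup_{k\in K}\big(X_1^k+(1-\epsilon)rE_j\big),$$
$$V^+=\bigcup_{k\in K}\big(X_1^k+(1+\epsilon)rE_j\big)\ \cup\ \bigcup_{k\in K'}B(X_1^k,Cr).$$
Then $V^-\subset V\subset V^+$ and $|V^+\setminus V^-|\le(C\epsilon+o_P(1))\Lambda_N$. By Steps 1 and 2, (P1) and (P2), w.h.p. every $X_{j+1}^i$ lies in $V^+$.

Each ancestor in $K$ has a centre within $o(r)$. So w.h.p., everywhere on $V^-$,
$$Nq\ge ch^{-d}e^{-(1-\epsilon/2)^2\ell^2/2}\ge\frac{cN^{\epsilon/2}}{Nh^d}.$$
By (A.2), the conditional variance of $T(F1_{V^-})$ is at most $C|V^-|Nh^dN^{-\epsilon/2}=o(\Lambda_N^2)$. The conditional mean of $T(|F|1_{V^+\setminus V^-})$ is at most $(C\epsilon+o_P(1))\Lambda_N$, and the same bound holds for $\int_{V\setminus V^-}|F|$.

As $\epsilon$ is arbitrary, $T(F)-\int_VF=o_P(\Lambda_N)$. Together with (A.12), this proves (A.11).

*Step 5: many iterations.* Since $\psi_k(t)\le1-e^{-t}$, we have $p_j\to0$. As $\beta_1\le\nu_1/\mu\le C$, the ratio $s_j/p_j$ lies in $[c,C]$ for all $j\ge2$ and tends uniformly to $\nu_1/\mu$. For $\lambda=0$, this gives $\pi_j\to\pi^\dagger$ in total variation.

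For $\lambda>0$, let $u_j=\lambda v_js_j\mu$ and $\bar u_j=\sup u_j$. By concavity,
$$1-e^{-u_j}\ge(u_j/\bar u_j)(1-e^{-\bar u_j})\ge c\mu\,(1-e^{-\bar u_j}).$$
Hence $\pi_{j+1}\le C\pi$ uniformly in $j$, so the covariances $\Sigma_j$ and the volumes $v_j$ are bounded. Thus $\bar u_j\to0$ and $(1-e^{-u_j})/u_j\to1$ uniformly. Again $\pi_j\to\pi^\dagger$.

Finally, $\nu_j$ is a convex combination of $\mu,\pi_1,\dots,\pi_j$. When $\sum_j\alpha_j=\infty$, the coefficient of each fixed term tends to zero, so $\nu_j\to\pi^\dagger$. The ratio $\pi^\dagger/\pi$ is proportional to $\nu_1$, which is not constant. Hence $\pi^\dagger\ne\pi$. □
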